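\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbf E}
\newcommand{\fh}{\hat f}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Graduated Optimization Is Optimal on Gaussian Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization minimizes a non-convex function by descending on successively finer smoothings of it. Its standard analysis assumes a strongly convex basin that can be tracked across scales. We determine what the method achieves without such a basin, on the standard model of a rugged high-dimensional objective: a positive definite quadratic plus a Gaussian field with isotropic increments.

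We prove that graduated gradient descent comes within $\eps$ of an explicit value $E_*$ using $\mathrm{poly}(1/\eps)$ noisy gradients, independently of the dimension $d$. This value is the \textbf{global} minimum if and only if an explicit function of one variable is concave. The condition holds for fields with power-law or logarithmic increments, whatever the quadratic. No algorithm improves on $E_*$ with $o(d)$ exact queries to values, gradients and Hessians. The analysis rests on a deterministic principle: the error of graduated optimization is bounded by how much sharper the global minimum is than the flattest local minimum, integrated over scales.
\end{abstract}

\section{Introduction}

Graduated optimization, or continuation \cite{BZ}, is one of the oldest remedies for local minima. One blurs the objective, descends, reduces the blur, and repeats. Hazan, Levy and Shalev-Shwartz \cite{HLS} proved that this finds a global optimum of every \emph{$\sigma$-nice} function. Niceness requires each smoothing to be $\sigma$-strongly convex around its minimizer, and requires the minimizer to move little between scales. They asked whether niceness is necessary, which property really captures the power of the method, and whether second-order methods can do better.

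Niceness is a severe requirement in high dimension. As the blur is removed, one basin may split into exponentially many, and there is then no distinguished path to follow. We study the method in this regime, on objectives
\[
f(x)=\tfrac12x^\top Ax+V(x),\qquad x\in\R^d,
\]
where $A$ is positive definite and $V$ is a Gaussian field with isotropic increments. This is the classical model of a disordered landscape \cite{MP,Fyo,BBM}, and such fields underlie a common picture of neural network losses \cite{Dau}. Our results are as follows.

\begin{itemize}
\item We give a deterministic guarantee that needs neither convexity nor centering. It shows that graduated optimization is nearly globally optimal when, at each scale, the global minimizer has nearly the smallest Hessian trace among approximate local minima (Theorem~\ref{thm:det} and Corollary~\ref{cor:flat}).
\item On every Gaussian landscape the method reaches an explicit value $E_*$, up to $\eps$, with $\mathrm{poly}(1/\eps)$ noisy gradients or $d^2\,\mathrm{poly}(1/\eps)$ noisy values (Theorem~\ref{thm:upper}). It uses the smoothing and the oracles of \cite{HLS}, and needs only crude bounds on $A$ and on the law of $V$.
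\item We characterize exactly when $E_*$ is the global minimum (Theorem~\ref{thm:global}). This includes long-range fields of any strength in any bowl. It also includes fields of any correlation structure, below a fixed strength, when the bowl is a membrane regularizer on a two- or three-dimensional grid. Throughout the rugged phase these functions are not $\sigma$-nice for any fixed $\sigma$.
\item No algorithm gets below $E_*-\eps$ with $c_\eps d$ exact second-order queries (Theorem~\ref{thm:lower}).
\end{itemize}

So on each of these landscapes, \textbf{either graduated optimization finds the global optimum, or no first- or second-order method with $o(d)$ queries does.}

\subsection{Related Work}

Mobahi and Fisher \cite{MF} bound the value at the end of a Gaussian continuation path. Iwakiri et al.\ \cite{Iwa} prove convergence to stationary points, and use the fact that the derivative in the smoothing scale is a Laplacian. Sato and Iiduka \cite{SI} relax niceness while keeping a tracked minimizer, and Yi et al.\ \cite{Yi} analyze a diffusion-style smoothing. Smoothing is also known to help in recovering a planted signal \cite{ADGM,DNGL}. Our landscapes have no planted solution.

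Gaussian landscapes have mostly been studied statically. M\'ezard and Parisi \cite{MP} and Fyodorov and Sommers \cite{FS} used the replica method to predict when the minima form a continuous hierarchy. Our criterion and examples agree with those predictions. Rigorous work includes free energy formulas \cite{Kli} and expected numbers of minima \cite{BBM}. Benning and D\"oring \cite{BD} show that gradient span algorithms have deterministic limits on isotropic fields.

The closest algorithmic results concern spin glasses. Subag \cite{Sub} follows extreme Hessian eigenvectors from the center of a ball to its boundary. He attains the ground state of a spherical model under the concavity condition that appears in \cite{CS}. Message passing algorithms followed \cite{AMS}, and Huang and Sellke \cite{HS} proved them optimal among Lipschitz algorithms. When $A$ is a multiple of the identity, our landscape is a spherical spin glass on each sphere, and $E_*$ corresponds to their threshold. Those algorithms are built on the polynomial structure of the model. We show that black-box smoothing reaches the threshold, and that it does so for every $A$. Our lower bound limits the number of queries rather than the sensitivity of the algorithm.

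We borrow several ideas. Uniform control of Hessian spectra is from \cite{Sub}, and its use at approximate local optima is from Sellke \cite{Sel}. Counting approximate critical points follows \cite{Fyo,HS2}. Escaping saddles by random kicks follows \cite{Jin}. Lemma~\ref{lem:guerra} is Guerra's bound \cite{Gue,ASS} in our setting.

\section{Setting}

\begin{definition}[Gaussian landscape]
Let $f(x)=\frac12x^\top Ax+V(x)$. The matrix $A=A_d$ is deterministic and symmetric, its spectrum lies in a fixed interval $[\mu,\Lambda]$ with $\mu>0$, and its spectral distribution converges to a measure $\rho$. The field $V$ is centered Gaussian, with $V(0)=0$ and
\[
\E\big(V(x)-V(y)\big)^2=\frac2d\,D\Big(\frac{\|x-y\|^2}2\Big),\qquad D(t)=\int(1-e^{-\lambda t})\,\nu(d\lambda).
\]
Here $\nu\ne0$ is a fixed measure on $(0,\infty)$ with $\int(\lambda^\theta+\lambda^8)\,d\nu<\infty$ for some $\theta\in[0,1)$.
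\end{definition}

By Schoenberg's theorem, apart from the moment condition and a random linear term, these are all the Gaussian fields with isotropic increments that are valid in every dimension. The factor $1/d$ makes the minimum and the Lipschitz constants of order one.

As in \cite{HLS}, our algorithm receives either $\nabla f(x)$ or $f(x)$, plus independent, centered and bounded noise. The lower bound allows exact access to $f(x),\nabla f(x),\nabla^2f(x)$.

The field enters our results through $w=D'$ and $v=-D''$, and the bowl through $G$ and $J=-G'$:
\[
w(t)=\int\lambda e^{-\lambda t}d\nu,\quad v(t)=\int\lambda^2e^{-\lambda t}d\nu,\quad
G(m)=\int\frac{\rho(dE)}{E+m},\quad J(m)=\int\frac{\rho(dE)}{(E+m)^2}.
\]
Define
\begin{equation}\label{eq:def}
\alpha(s)=\min_{m\ge0}\{m+sG(m)\},\qquad
E_*=-\frac12\int_0^\infty\alpha(v(t))\,dt,\qquad
\varphi(t)=\alpha'(v(t)).
\end{equation}
The minimizer $m(s)$ is $0$ if $sJ(0)\le1$, and otherwise solves $sJ(m)=1$. The function $\alpha$ is concave, increasing and $C^1$, with $\alpha(0)=0$ and $\alpha'(s)=G(m(s))$. Hence $\varphi$ is nondecreasing, and it is constant beyond
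\[
t_c=\inf\{t\ge0:\ v(t)J(0)\le1\}.
\]
We call the landscape \emph{rugged} if $t_c>0$. For stationary fields, this is exactly when the expected number of local minima is exponential in $d$ \cite{BBM}.

\section{Preliminaries and Notation}

\paragraph{Notation:} $\B_R$ is the closed ball of radius $R$ about the origin. The terms ``w.h.p.'' and $o(1)$ refer to $d\to\infty$ with everything else fixed. Unless stated otherwise, $c,C>0$ depend only on $\mu,\Lambda,\nu$ and the noise bound. We freely use Gaussian concentration and the Sudakov--Fernique inequality. The latter remains valid when the same deterministic function is added to both processes.

\subsection{Gaussian Fields}

\begin{lemma}\label{lem:reg}
Let $X$ be a centered Gaussian field on $\B_R$ whose mean-square derivatives of orders $1$ to $4$, in unit directions, have variance at most $K/d$. Then for $k=1,2,3$ and an absolute constant $C_0$,
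\[
\sup_{\B_R}\|\nabla^kX\|\le C_0\sqrt{K\log(2+R)}
\]
in expectation, and also with probability at least $1-3(2+R)^{-d}$.
\end{lemma}
\begin{proof}
The process $\nabla^kX(x)[u_1,\dots,u_k]$, with unit vectors $u_i$, has standard deviation at most $\sqrt{K/d}$. It is $\sqrt{K/d}$-Lipschitz in $L^2$ in each argument. Apply Dudley's entropy bound and Gaussian concentration.
\end{proof}

The lemma applies to $V$, and with the same $K$ to any average $\hat V$ of translates of $V$. Using it at all dyadic radii gives $\|\nabla\hat V(x)\|\le C\sqrt{\log(2+\|x\|)}$ for all $x$, w.h.p. We can therefore fix constants $R\ge1$ and $L_0\le\mu R-1$ such that, for each such $\hat V$, w.h.p.
\begin{equation}\label{eq:R}
\|\nabla^k\hat V\|\le L_0\ \text{on }\B_{R+1}\ (k=1,2,3),\qquad
\tfrac12x^\top Ax+\hat V(x)>\hat V(0)\ \text{ for }\|x\|\ge R.
\end{equation}

A \emph{mixture} is a series $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$. Its field is $H_\xi=\sum_pH_p$, where $H_p(x)=\gamma_pd^{-1/2}\langle\mathbf G_p,x^{\otimes p}\rangle$ and the tensors $\mathbf G_p$ have independent standard Gaussian entries. Its covariance is $\xi(x^\top y)/d$. Comparison with a linear field gives
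\begin{equation}\label{eq:crude}
\E\max_{\|x\|^2=q}H_\xi(x)\le\sqrt{q\,\xi'(q)}.
\end{equation}
Write
\[
Z_d(\xi,q)=\E\max_{\|x\|^2=q}\big\{H_\xi(x)-\tfrac12x^\top Ax\big\}.
\]
On the sphere $\|x\|^2=Q$, the field $-V$ has the same increments in law as $H_{\xi_Q}$, where
\[
\xi_Q(q)=D(Q)-D(Q-q)=\sum_{p\ge1}\frac{q^p}{p!}\int\lambda^pe^{-\lambda Q}d\nu .
\]
So $Z_d(\xi_Q,Q)$ is the expected maximum of $-f$ on that sphere. We have $\xi_Q'(q)=w(Q-q)$ and $\xi_Q''(q)=v(Q-q)$. Since $\xi_Q^{(8)}(Q)<\infty$, Lemma~\ref{lem:reg} applies to $H_{\xi_Q}$ on $\B_{\sqrt Q}$.

For $t\ge Q$, concavity of $\alpha$ gives $\alpha(v(t))\ge v(t)\varphi(t)\ge v(t)\varphi(Q)$. Consequently
\begin{equation}\label{eq:TQ}
T_Q:=\frac12\Big[w(Q)\varphi(Q)+\int_0^Q\alpha(v(t))\,dt\Big]\le-E_*\qquad\text{for all }Q>0.
\end{equation}

\subsection{Random Matrices}

A $\mathrm{GOE}(s)$ matrix $W$ is symmetric with independent centered Gaussian entries, of variance $s/d$ off the diagonal and $2s/d$ on it. By Pastur's theorem \cite{Pas}, the spectral distribution of $A+W$ converges to a measure $\pi_s$. Its transform $S(b)=\int(E+b)^{-1}\pi_s(dE)$ satisfies $S(b)=G(b-sS(b))$ for large $b$. The L\'evy distance to $\pi_s$ exceeds a fixed $\eta$ with probability at most $e^{-c_\eta d^2}$ for large $d$ \cite{GZ}. Both facts hold also for variances $s_d\to s$.

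\begin{lemma}\label{lem:rmt}
Fix $s\ge0$ and let $b(m)=m+sG(m)$.
\begin{enumerate}
\item[(a)] For $\eta>0$ and large $d$, $A+W\succeq-(\alpha(s)+\eta)I$ with probability at least $1-e^{-c_\eta d}$. In particular, $\pi_s$ is supported in $[-\alpha(s),\infty)$.
\item[(b)] For $m>m(s)$,
\begin{gather*}
\int\frac{d\pi_s}{E+b(m)}=G(m),\qquad\int\frac{d\pi_s}{(E+b(m))^2}=\frac{J(m)}{b'(m)},\\
\int\log(E+b(m))\,d\pi_s=\int\log(E+m)\,d\rho+\frac s2G(m)^2.
\end{gather*}
\item[(c)] If $sJ(0)>1$, then $-\alpha(s)$ belongs to the support of $\pi_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On the unit sphere, the increments of $-y^\top Wy$ are dominated by those of $2\sqrt{s/d}\,g^\top y$, with $g$ standard Gaussian. So for $m\ge0$,
\[
\E\lambda_{\max}(-W-A)\le m+\E\max_{y\in\R^d}\big\{2\sqrt{s/d}\,g^\top y-y^\top(A+mI)y\big\}=b(m)+o(1).
\]
Take $m=m(s)$ and use concentration.

(b) For large $m$ the first identity is Pastur's equation. Both sides are analytic on $(m(s),\infty)$, because $b(m)>\alpha(s)$ there. Differentiation gives the second identity. The two sides of the third have the same derivative, and their difference vanishes at infinity.

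(c) Here $b'(m(s))=0$, so the second integral diverges as $m\downarrow m(s)$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $Y(x)$ be random symmetric matrices indexed by a subset of a ball of fixed radius, and w.h.p.\ $O(1)$-Lipschitz in operator norm. Suppose that each $Y(x)$ is the traceless part, or a rank-two perturbation, of a $\mathrm{GOE}(s_d)$ matrix, where $s_d\to s$. Then, in probability, the spectral distribution of $A+Y(x)$ converges to $\pi_s$ uniformly in $x$.
\end{lemma}
\begin{proof}
For fixed $x$, the L\'evy distance exceeds $\eta$ with probability $e^{-\Omega(d^2)}$. Indeed, $\tr W/d$ has variance $2s_d/d^2$, and a rank-two change moves the distance by at most $2/d$. Take a union bound over an $\eta$-net, which has $e^{O(d)}$ points, and use Weyl's inequality between net points.
\end{proof}

\section{Smoothing and Flat Minima}

In this section $f$ is deterministic. Following \cite{HLS}, let $\fh_\delta(x)=\E f(x+\delta u)$, with $u$ uniform in $\B_1$. A noisy gradient at $x+\delta u$ is an unbiased estimate of $\nabla\fh_\delta(x)$. So is $(d/\delta)u'$ times a noisy value at $x+\delta u'$, for a uniform unit vector $u'$ \cite{HLS}.

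\begin{definition}
The \emph{sharpness} of $x$ at scale $\delta$ is $h_\delta(x)=\tr\nabla^2\fh_\delta(x)/d$. A point $x$ is \emph{$\kappa$-stable} for a function $F$ if $\|\nabla F(x)\|\le\kappa^2$ and at most $\kappa^2d$ eigenvalues of $\nabla^2F(x)$ lie below $-\kappa$.
\end{definition}

Reducing the blur lowers the value at a point in proportion to its sharpness. Descent keeps the iterate stable. Thus a lower bound on the sharpness of stable points guarantees progress, whichever basin the iterate is in.

\begin{algorithm}[h]
\caption{Graduated descent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: initial radius $\delta_0\ge1$, tolerance $\kappa\le1/100$, failure probability $p$
\STATE Set $M=\lceil8\delta_0^2\kappa^{-12}\rceil$, $\tau=\delta_0/M$, $\delta_i=\delta_0-i\tau$, $K=\lceil\kappa^{-2}\rceil$, $x_0=0$
\FOR{$i=1$ to $M-1$}
\STATE $y_0=x_{i-1}+\kappa^7z$, where $z$ is a uniform unit vector
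\FOR{$k=0$ to $K-1$}
\STATE $y_{k+1}=y_k-{}$(the average of $n$ estimates of $\nabla\fh_{\delta_i}(y_k)$)
\ENDFOR
\STATE $x_i=y_K$
\ENDFOR
\STATE \textbf{Return}: $\bar x=x_{M-1}$
\end{algorithmic}
\end{algorithm}

With gradient feedback, the batch size $n$ is a large absolute constant times $\kappa^{-22}\log(MK/p)$. With value feedback it is $(d/\tau)^2$ times larger.

\begin{theorem}\label{thm:det}
Let $R\ge1$ and $d\ge20M/(\kappa^4p)$. Suppose that $f$ is $C^3$, that $f$ and its first three derivatives have norm at most $1$ on $\B_{R+\delta_0}$, and that the noise is bounded by $1$. Suppose that each map $x\mapsto x-\nabla\fh_{\delta_i}(x)$ sends $\B_R$ into $\B_{R-\kappa}$. Let $\ell_i\in[-1,1]$ be a lower bound for $h_{\delta_i}$ on the $\kappa$-stable points of $\fh_{\delta_i}$ in $\B_R$. Then with probability at least $1-p$, Algorithm~\ref{alg} returns $\bar x\in\B_R$ with
\[
f(\bar x)\le\fh_{\delta_0}(0)-\tau\sum_{i=1}^{M-1}\delta_i\ell_i+20\delta_0^2\kappa^2 .
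\]
\end{theorem}

\begin{corollary}\label{cor:flat}
Let $x_i^*$ minimize $\fh_{\delta_i}$ over $\B_R$. On the same event,
\[
f(\bar x)-\min_{\B_R}f\le\Big(\fh_{\delta_0}(0)-\min_{\B_R}\fh_{\delta_0}\Big)+\tau\sum_{i=1}^{M-1}\delta_i\big(h_{\delta_i}(x_i^*)-\ell_i\big)+21\delta_0^2\kappa^2 .
\]
\end{corollary}

The first term is the initial error on the coarsest problem. The sum measures how far the global minimizer is from being the flattest stable point, and takes the place of niceness.

\subsection{Analysis}

\begin{lemma}\label{lem:heat}
For $x\in\B_R$ and $\delta,\delta+t\in[0,\delta_0]$,
\[
\big|\fh_{\delta+t}(x)-\fh_\delta(x)-t\delta h_\delta(x)\big|\le2|t|\delta/d+t^2/2 .
\]
\end{lemma}
\begin{proof}
Let $g(u)=f(x+\delta u)$. The vector field $\nabla g-(u^\top\nabla g)u$ is tangent to the unit sphere. So its divergence $\Delta g-(d+1)u^\top\nabla g-u^\top\nabla^2g\,u$ has mean zero over $\B_1$. This says that
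\[
(d+1)\,\partial_\delta\fh_\delta=\delta\big(d\,h_\delta-\partial_\delta^2\fh_\delta\big),
\]
which also holds at $\delta=0$. Since $|h_\delta|\le1$ and $|\partial_\delta^2\fh_\delta|\le1$, we get $|\partial_\delta\fh_\delta-\delta h_\delta|\le2\delta/d$. Now apply Taylor's theorem in $\delta$.
\end{proof}

\begin{lemma}\label{lem:round}
With probability at least $1-p$, all iterates lie in $\B_R$, and for every $i$,
\[
\fh_{\delta_i}(x_i)\le\fh_{\delta_i}(x_{i-1})+2\kappa^{14}-\tfrac14\kappa^{12}\,\mathbf 1\{x_{i-1}\text{ is not $\kappa$-stable for }\fh_{\delta_i}\}.
\]
\end{lemma}
\begin{proof}
By Hoeffding's inequality in Hilbert space \cite{Pin}, a batch taken at a point of $\B_R$ has error at most $\kappa^{11}$, except with probability $p/(2MK)$. Since $\kappa^{11}+\kappa^7\le\kappa$, induction shows that with probability $1-p/2$ all errors are this small and all iterates lie in $\B_R$.

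Fix a round. Write $F=\fh_{\delta_i}$, $x=x_{i-1}$, $g_k=\nabla F(y_k)$ and $\Sigma=\sum_{k<K}\|g_k\|^2$. Smoothness gives
\[
F(y_0)\le F(x)+\tfrac14\|g_0\|^2+\tfrac32\kappa^{14},\qquad
F(y_{k+1})\le F(y_k)-\tfrac12\|g_k\|^2+\tfrac12\kappa^{22}.
\]
Hence $F(y_K)\le F(x)+2\kappa^{14}-\Sigma/4$. It remains to show that $\Sigma\ge\kappa^{12}$ when $x$ is not stable. If $\|\nabla F(x)\|>\kappa^2$, then $\|g_0\|\ge\kappa^2-\kappa^7$, which suffices.

Otherwise let $\Gamma=\nabla^2F(x)$, and let $P$ be its spectral projection onto the eigenvalues below $-\kappa$. The rank of $P$ exceeds $\kappa^2d$. The function $z\mapsto\|P(\kappa^{-7}\nabla F(x)+\Gamma z)\|$ has second moment at least $\kappa^4$. It is $1$-Lipschitz, so its variance is at most $1/(d-1)$ by the Poincar\'e inequality on the sphere. By Chebyshev's inequality it is at least $\kappa^2/2$, except with probability $5/(\kappa^4d)\le p/(4M)$. In that case $\|Pg_0\|\ge\kappa^9/2-\kappa^{14}/2\ge\kappa^9/3$.

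Suppose that $\Sigma<\kappa^{12}$. Then $\|g_k\|\le\kappa^6$ for $k<K$, and every $y_k$ is within $\kappa^7+\sqrt{K\Sigma}+K\kappa^{11}\le2\kappa^5$ of $x$. The Hessian is $1$-Lipschitz, so $\|g_{k+1}-(I-\Gamma)g_k\|\le3\kappa^{11}$. By induction,
\[
\|Pg_{k+1}\|\ge(1+\kappa)\|Pg_k\|-3\kappa^{11}\ge(1+\kappa/2)\|Pg_k\|.
\]
Thus $\|g_{K-1}\|\ge(1+\kappa/2)^{K-1}\kappa^9/3>\kappa^6$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det} and Corollary~\ref{cor:flat}]
Put $e_i=2\tau\delta_i/d+\tau^2/2$, so that $\sum_{i=1}^Me_i\le\delta_0^2\kappa^2$. Lemma~\ref{lem:heat} gives
\[
\fh_{\delta_i}(x_{i-1})\le\fh_{\delta_{i-1}}(x_{i-1})-\tau\delta_ih_{\delta_i}(x_{i-1})+e_i .
\]
If $x_{i-1}$ is stable, its sharpness is at least $\ell_i$. If not, its sharpness is at least $\ell_i-2$, and Lemma~\ref{lem:round} repays the deficit $2\tau\delta_i\le\kappa^{12}/4$. In both cases
\[
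\fh_{\delta_i}(x_i)\le\fh_{\delta_{i-1}}(x_{i-1})-\tau\delta_i\ell_i+e_i+2\kappa^{14}.
\]
The last step, to $\delta_M=0$, costs at most $e_M$. Summing, with $2M\kappa^{14}\le18\delta_0^2\kappa^2$, proves the theorem.

Lemma~\ref{lem:heat} at $x_i^*$ gives $\min\fh_{\delta_{i-1}}\le\min\fh_{\delta_i}+\tau\delta_ih_{\delta_i}(x_i^*)+e_i$. Summing over $i\le M$ gives the corollary.
\end{proof}

\section{Graduated Optimization on Gaussian Landscapes}

\begin{theorem}\label{thm:upper}
Let $f$ be a Gaussian landscape and $\eps,p\in(0,1/2)$. There are $L,\delta_0,\kappa$, independent of $d$, such that Algorithm~\ref{alg} applied to $f/L$ returns $\bar x\in\B_R$ with
\[
f(\bar x)\le E_*+\eps
\]
with probability at least $1-p-o(1)$. It uses $\mathrm{poly}(1/\eps)\log(1/p)$ noisy gradients, or $d^2\,\mathrm{poly}(1/\eps)\log(1/p)$ noisy values. The degrees of the polynomials depend only on $\theta$.
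\end{theorem}

\subsection{Analysis}

Smoothing changes the quadratic only by a constant:
\[
\fh_\delta(x)=\tfrac12x^\top Ax+\frac{\delta^2\tr A}{2(d+2)}+\hat V_\delta(x).
\]
So $h_\delta(x)=\tr A/d+a(x)$, where $a(x)=\Delta\hat V_\delta(x)/d$.

The spectral measure of $V$ is $d^{-1}\int N(0,\lambda I)\,\nu(d\lambda)$. Smoothing multiplies it by $\chi(\omega)^2$, where $\chi(\omega)=\E e^{i\delta\omega^\top u}$. The result is rotation invariant. Therefore $\nabla\hat V_\delta(x)$ and $\nabla^2\hat V_\delta(x)$ are independent, their laws do not depend on $x$, and
\[
\nabla^2\hat V_\delta(x)\overset{\rm law}=\mathrm{GOE}(s_d)+N(0,s_d/d)\,I,\qquad
s_d=\int\frac{\E_{\omega\sim N(0,\lambda I)}\|\omega\|^4\chi(\omega)^2}{d(d+2)}\,\nu(d\lambda),
\]
with independent summands. As $d\to\infty$, we have $\|\omega\|^2/d\to\lambda$, and $\sqrt d\,u_1$ tends in law to $N(0,1)$. Thus $\chi(\omega)\to e^{-\lambda\delta^2/2}$, and $s_d\to v(\delta^2)$ by dominated convergence.

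The key step is that no stable point can be flatter than a definite level.

\begin{lemma}\label{lem:key}
There are constants $\kappa_0,C_1$ such that the following holds for each fixed $\delta>0$ and $\kappa\le\kappa_0$. W.h.p., every $\kappa$-stable point $x\in\B_R$ of $\fh_\delta$ satisfies
\[
a(x)\ge\alpha(v(\delta^2))-C_1\kappa^{1/4}.
\]
\end{lemma}
\begin{proof}
Write $s=v(\delta^2)$, $\alpha=\alpha(s)$, $m_s=m(s)$, $b(m)=m+sG(m)$ and $\eta=\sqrt\kappa$. We have $m_s\le\sqrt{v(0)}$. On $[m_s,m_s+1]$ we have $b'(m)\ge1-J(m)/J(m_s)\ge c(m-m_s)$. Therefore
\begin{equation}\label{eq:gap}
E+b(m_s+\eta)\ge b(m_s+\eta)-\alpha\ge c\eta^2\qquad\text{on the support of }\pi_s .
\end{equation}
Apply \eqref{eq:R}, and Lemma~\ref{lem:unif} with $Y(x)=\nabla^2\hat V_\delta(x)-a(x)I$. W.h.p., every stable $x\in\B_R$ satisfies, with $a=a(x)$,
\begin{equation}\label{eq:mass}
|a|\le L_0,\qquad\pi_s\big((-\infty,-a-2\kappa)\big)\le2\kappa^2 .
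\end{equation}

\emph{Case 1: $sJ(0)>1$.} Here $b'(m_s+\eta)\le C\eta$. Suppose that $\gamma=\alpha-a-2\kappa$ is positive. Split the second integral of Lemma~\ref{lem:rmt}(b) at $E=-a-2\kappa$. By \eqref{eq:gap} and \eqref{eq:mass},
\[
\frac c\eta\le\int\frac{d\pi_s}{(E+b(m_s+\eta))^2}\le\frac{C\kappa^2}{\eta^4}+\frac1{\gamma^2}=C+\frac1{\gamma^2}.
\]
So $\gamma\le C\kappa^{1/4}$ for small $\kappa$.

\emph{Case 2: $sJ(0)\le1$.} Now $m_s=0$ and $\alpha=sG_0$, where $G_0=G(0)$. Use $\log y\le\log y_0+(y-y_0)/y_0$ with $y=|E+a|+\eta$ and $y_0=E+b(\eta)$. By Lemma~\ref{lem:rmt}(b),
\[
\int\log(|E+a|+\eta)\,d\pi_s\le\int\log(E+\eta)\,d\rho+aG(\eta)-\frac s2G(\eta)^2+2\int\frac{(E+a)_-}{E+b(\eta)}\,d\pi_s .
\]
By \eqref{eq:gap} and \eqref{eq:mass}, the last integral is at most $2\kappa G_0+C\kappa^2/\eta^2\le C\kappa$. Let $\Gamma=\nabla^2\fh_\delta(x)$. Lemma~\ref{lem:unif} now shows that, w.h.p., every stable $x\in\B_R$ satisfies
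\begin{equation}\label{eq:det}
\det(|\Gamma|+\eta I)\le\det A\cdot\exp\big(d\,[G_0a(x)-sG_0^2/2+C\eta]\big).
\end{equation}

Consider the ellipsoid $x+\kappa^{3/2}(|\Gamma|+\eta I)^{-1}\B_1$. Its points $y$ are within $\kappa$ of $x$. So $|a(y)-a(x)|\le L_0\kappa$ and
\[
\|\nabla\fh_\delta(y)\|\le\kappa^2+\kappa^{3/2}+L_0\kappa^2=:r\le\kappa^{3/2}(1+C\eta).
\]
Set $\gamma=C_1\kappa^{1/4}$ and
\[
\mathcal I=\int_{\R^d}\mathbf 1\{\|\nabla\fh_\delta(y)\|\le r\}\,\mathbf 1\{a(y)\le\alpha-\gamma/2\}\,e^{d[G_0a(y)-sG_0^2/2]}\,dy .
\]
If some stable $x\in\B_R$ has $a(x)\le\alpha-\gamma$, then its ellipsoid and \eqref{eq:det} give
\[
\mathcal I\ge e^{-C\eta d}\vol(\B_r)/\det A .
\]

We compare this with $\E\mathcal I$. The gradient $\nabla\fh_\delta(y)$ is $Ay$ plus a vector whose law does not depend on $y$. Hence $\int\Pr(\|\nabla\fh_\delta(y)\|\le r)\,dy=\vol(\B_r)/\det A$. The variable $a(y)$ is independent of the gradient, and is centered Gaussian with variance $(s+o(1))/d$. The exponential weight has expectation $e^{o(d)}$ and shifts the mean of $a(y)$ to $\alpha+o(1)$. Thus
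\[
\E\mathcal I\le e^{-d\gamma^2/(8s)+o(d)}\vol(\B_r)/\det A .
\]
Since $\gamma^2=C_1^2\eta$ and $s\le v(0)$, Markov's inequality completes the proof when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $L=C\delta_0^2$ with $C$ large, and $\kappa\le\min(\kappa_0,1/100)/L$. By Lemma~\ref{lem:reg}, w.h.p.\ $f/L$ satisfies the norm bounds of Theorem~\ref{thm:det}. The number of scales does not depend on $d$, so \eqref{eq:R} and Lemma~\ref{lem:key} hold at all of them w.h.p. For $x\in\B_R$,
\[
\|x-\nabla\fh_{\delta_i}(x)/L\|\le(1-\mu/L)R+L_0/L\le R-\kappa .
\]
A $\kappa$-stable point of $\fh_\delta/L$ is $L\kappa$-stable for $\fh_\delta$. So we may take
\[
L\ell_i=\tr A/d+\alpha(v(\delta_i^2))-C_1(L\kappa)^{1/4}.
\]
Also $\fh_{\delta_0}(0)=\delta_0^2\tr A/(2d)+o(1)$ in probability. Replacing the sum in Theorem~\ref{thm:det} by an integral costs at most $C\delta_0^3\tau\le C\delta_0^2\kappa^{12}$. The terms with $\tr A$ then cancel, and
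\[
f(\bar x)\le-\frac12\int_0^{\delta_0^2}\alpha(v(t))\,dt+C\delta_0^2(L\kappa)^{1/4}+o(1).
\]
The omitted tail of the integral is at most $G(0)w(\delta_0^2)\le C\delta_0^{-2(1-\theta)}$. Choose $\delta_0=C\eps^{-1/(2-2\theta)}$ and $\kappa=c(\eps/\delta_0^2)^4/L$. The query count, at most $MKn$, is then as claimed.
\end{proof}

\section{Convergence to a Global Optimum}

\begin{theorem}\label{thm:global}
Let $\varphi$ be as in \eqref{eq:def}.
\begin{enumerate}
\item If $\varphi$ is concave on $[0,\infty)$, then $\min_{\R^d}f\to E_*$ in probability. Thus graduated optimization finds an $\eps$-global minimizer with $\mathrm{poly}(1/\eps)$ noisy gradients.
\item Otherwise there is $\eps_0>0$ such that $\min f\le E_*-\eps_0$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ex}
Graduated optimization finds the global optimum in each of these cases.
\begin{enumerate}
\item[(a)] The bowl is arbitrary and $v^{-1/2}$ is concave. This includes $D(t)=c_1((1+c_2t)^\gamma-1)$ with $0<\gamma<1$, and $D(t)=c_1\log(1+c_2t)$, for all $c_1,c_2>0$.
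\item[(b)] The function $1/J$ is concave on $[0,m(v(0))]$. This includes $A=\mu I+{}$(the Laplacian of a periodic square or cubic grid with $d$ sites), for every $\mu>0$ and every field with $v(0)$ below an absolute constant.
\end{enumerate}
Moreover, if a landscape is rugged and $\varphi$ is concave, then for each fixed $\sigma>0$, w.h.p.\ $f$ is not $\sigma$-nice on $\B_R$.
\end{corollary}

The examples in (a) are rugged for large $c_1$. Those in (b) are rugged for small $\mu$, since $J(0)\to\infty$ as $\mu\to0$. For a negative example, take $A=\mu I$, so that $\varphi=\min(v^{-1/2},1/\mu)$. If $\nu$ is a point mass (the squared exponential kernel), then $\varphi$ fails to be concave as soon as the landscape is rugged.

\subsection{Analysis}

\begin{lemma}\label{lem:guerra}
Let $\xi=\xi_Q$, let $0=q_0<\dots<q_k=Q$, and put $\Delta_j=\xi'(q_{j+1})-\xi'(q_j)$. Let $0\le m_0\le\dots\le m_k$ be such that $\zeta_j=(m_{j+1}-m_j)/\Delta_j$ is nondecreasing. Then
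\[
2Z_d(\xi,Q)\le\xi'(0)G(m_0)+\sum_{j<k}\big[\Delta_jG(m_j)+m_{j+1}(q_{j+1}-q_j)\big]+o(1).
\]
\end{lemma}
\begin{proof}
By continuity, assume $0<\zeta_0<\dots<\zeta_{k-1}$. For $\beta>\zeta_{k-1}$, let $(p_a)$ be the weights of a Ruelle cascade with parameters $\zeta_j/\beta$, indexed by the leaves of a tree of depth $k$. We use the following property \cite[Theorem 2.9]{Pan}. Attach independent variables to the nodes, identically distributed on each level, and let $X_a$ be a fixed function of those on the path to $a$. Then $\E\log\sum_ap_ae^{X_a}$ is computed by applying $X\mapsto(\beta/\zeta_j)\log\E e^{\zeta_jX/\beta}$ level by level, from the leaves to the root.

Let $\Theta(q)=q\xi'(q)-\xi(q)$. Take independent Gaussian processes $z_a\in\R^d$ and $y_a\in\R$ with covariances $\xi'(q_j)I/d$ and $\Theta(q_j)/d$ for leaves whose last common ancestor has depth $j$. On the sphere $\|x\|^2=Q$, the processes $H_\xi(x)+y_a$ and $z_a^\top x$ have equal variances. The first has the larger covariances, because $\xi$ is convex on $[-Q,Q]$ and so $\xi(r)+\Theta(q)\ge r\xi'(q)$. Gaussian interpolation gives
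\[
\E\log\sum_ap_a\int e^{\beta d[H_\xi(x)+y_a-x^\top Ax/2]}dx\le\E\log\sum_ap_a\int e^{\beta d[z_a^\top x-x^\top Ax/2]}dx,
\]
where $dx$ is the uniform probability measure on the sphere. On the right, use
\[
z^\top x-\tfrac12x^\top Ax\le\tfrac12m_kQ+U_k(z),\qquad U_j(z):=\tfrac12z^\top(A+m_jI)^{-1}z .
\]
For $N\sim N(0,\Delta_jI/d)$, a Gaussian integral gives
\[
\frac{\log\E e^{d\zeta_jU_{j+1}(z+N)}}{d\zeta_j}=U_j(z)+\frac1{2d\zeta_j}\log\frac{\det(A+m_{j+1}I)}{\det(A+m_jI)}\le U_j(z)+\tfrac12\Delta_jG(m_j)+o(1).
\]
Evaluate both sides by the cascade property, divide by $\beta d$, and let $\beta\to\infty$. We obtain
\[
2Z_d(\xi,Q)+\sum_j\zeta_j\big(\Theta(q_{j+1})-\Theta(q_j)\big)\le m_kQ+\xi'(0)G(m_0)+\sum_j\Delta_jG(m_j)+o(1).
\]
Finally, use $\Theta(q_{j+1})-\Theta(q_j)\ge q_j\Delta_j$ and sum by parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}, part 1]
Fix $Q$, and let $\xi=\xi_Q$ and $\tilde m(q)=m(\xi''(q))$. Then $G(\tilde m(q))=\varphi(Q-q)$, and $\xi''J(\tilde m)=1$ wherever $\tilde m>0$. Hence $\tilde m'(q)=\xi''(q)\varphi'(Q-q)$, except at one point at most.

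Take $m_j=\tilde m(q_j)$. Then $\zeta_j$ is a weighted average of $\varphi'(Q-q)$ over $[q_j,q_{j+1}]$, so it is nondecreasing in $j$ by concavity. Refining the partition in Lemma~\ref{lem:guerra} gives $\limsup Z_d(\xi_Q,Q)\le T_Q\le-E_*$. Concentration on a finite grid of spheres and \eqref{eq:R} give $\min f\ge E_*-\eps$ w.h.p. Theorem~\ref{thm:upper} gives the opposite inequality.
\end{proof}

For part 2 we find a field with essentially smaller increments on which a better value can be reached. The Sudakov--Fernique inequality then transfers the gain to $f$.

\begin{proof}[Proof of Theorem~\ref{thm:global}, part 2]
By concentration, it suffices to show that every sequence of dimensions has a subsequence, and a fixed $Q$, with $\liminf Z_d(\xi_Q,Q)>-E_*$.

The function $\varphi$ is continuous, nondecreasing, smooth on $(0,t_c)$ and constant afterwards. Since it is not concave, $\varphi''>0$ somewhere in $(0,t_c)$. So there are $t_1<t_c$ and a smooth $\psi\ge0$, compactly supported in $(0,t_1)$, with $\int\varphi\psi''=\int\varphi''\psi=1$.

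\emph{Choice of $Q$.} Let $f_1$ be the landscape with measure $e^{-\lambda t_1}\nu(d\lambda)$. The functions $r\mapsto\E\max_{\|x\|=r}(-f_1)$ are uniformly Lipschitz on $[0,R]$, so they converge uniformly along a subsequence. By Theorem~\ref{thm:upper} and concentration, the limit is at least $\frac12\int_{t_1}^\infty\alpha(v(t))\,dt>0$ at some $r=\sqrt{q_1}>0$. Put $Q=q_1+t_1$ and $\xi=\xi_Q$. The mixture of $f_1$ on the sphere $\|x\|^2=q_1$ is exactly $\xi$. Thus
\begin{equation}\label{eq:c1}
Z_d(\xi,q_1)\ge\frac12\int_{t_1}^\infty\alpha(v(t))\,dt-o(1).
\end{equation}
From here on, constants may depend on $q_1$, $Q$ and $\psi$.

\emph{Perturbation.} Choose a polynomial $B$ with $B(0)=0$ that is within $\iota$ of $q\mapsto\psi(Q-q)$ in $C^2[-Q,Q]$. All coefficients of $\xi$ are positive, so $\tilde\xi=\xi+\eta B$ is a mixture for small $\eta>0$. We have
\[
B(Q)-B(r)\le\iota(Q-r)\quad(|r|\le Q),\qquad|B(q_1)-B(r)|\le\iota(q_1-r)\quad(|r|\le q_1).
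\]
Also $\xi'\ge w(2Q)>0$ on $[-Q,Q]$. So on the outer sphere the increments of $H_{\tilde\xi}$ are dominated by those of $(1+C\eta\iota)H_\xi$. On the inner sphere the same holds with the roles reversed. By Sudakov--Fernique and \eqref{eq:crude},
\begin{equation}\label{eq:c2}
Z_d(\xi,Q)\ge Z_d(\tilde\xi,Q)-C\eta\iota,\qquad Z_d(\tilde\xi,q_1)\ge Z_d(\xi,q_1)-C\eta\iota .
\end{equation}

\emph{Growth between the spheres.} This step adapts \cite{Sub}. For small $\eta$ we have $\tilde\xi''J(0)>1$ on $[q_1,Q]$. Fix $q$ in this interval, and let $x$ maximize $\Phi(x)=H_{\tilde\xi}(x)-\frac12x^\top Ax$ on $\|x\|^2=q$. Then $\nabla\Phi(x)=\lambda x$, where $\lambda$ is at least the second largest eigenvalue of $\nabla^2\Phi(x)$. At a fixed point of this sphere, $\nabla^2H_{\tilde\xi}$ is a rank-two perturbation of a $\mathrm{GOE}(\tilde\xi''(q))$ matrix. Lemmas~\ref{lem:unif} and~\ref{lem:rmt}(c) give $\lambda\ge\alpha(\tilde\xi''(q))-o(1)$ w.h.p.

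By Lemma~\ref{lem:reg}, rescaling $x$ to squared norm $q+t$ raises $\Phi$ by at least $\lambda t/2-Ct^2$. Summing over a fine grid and using concentration,
\begin{equation}\label{eq:c3}
Z_d(\tilde\xi,Q)\ge Z_d(\tilde\xi,q_1)+\frac12\int_0^{t_1}\alpha\big(v(t)+\eta B''(Q-t)\big)\,dt-o(1).
\end{equation}
The derivative of this integral at $\eta=0$ is $\int\varphi\psi''+O(\iota)=1+O(\iota)$. Choose first $\iota$ and then $\eta$ small. Then \eqref{eq:c1}--\eqref{eq:c3} give $Z_d(\xi,Q)\ge-E_*+\eta/4-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Write $J_k=\int(E+m)^{-k}d\rho$. For $t<t_c$ we have $\varphi=G(m)$ and $v=1/J(m)$, with $m$ decreasing in $t$.

(a) The derivative of $\varphi$ with respect to $v^{-1/2}$ is $1/(J^{-1/2})'(m)$. The function $J^{-1/2}$ is increasing, and it is concave because $J_3^2\le J_2J_4$. So $\varphi$ is a nondecreasing concave function of $v^{-1/2}$. In the examples, $v^{-1/2}$ is proportional to $(1+c_2t)^{1-\gamma/2}$, with $\gamma=0$ for the logarithm.

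(b) The derivative of $\varphi$ with respect to $-\log v$ is $1/(1/J)'(m)$. So $\varphi$ is a nondecreasing concave function of $-\log v$, which is concave because $v$ is a Laplace transform.

Concavity of $1/J$ means $3J_2J_4\ge4J_3^2$. Put $u=\mu+m$. Near zero, the spectral density of the cubic grid is asymptotic to $c\sqrt E$, which gives $3J_2J_4/(4J_3^2)\to3/2$ as $u\to0$. For the square grid the density is $(1+E/8+O(E^2))/(4\pi)$, and the ratio is $1+\frac u8\log\frac1u+O(u)$. In both cases it exceeds $1$ for $u\le u_0$, an absolute constant. If $v(0)$ is at most the value of $1/J$ at $u=u_0$, then either $m(v(0))=0$ or $\mu+m(v(0))\le u_0$.

For the last claim, let $x_i^*$ minimize $\fh_{\delta_i}$. It is interior to $\B_R$ by \eqref{eq:R}, so Lemma~\ref{lem:key} gives $a(x_i^*)\ge\alpha(v(\delta_i^2))-o(1)$. Niceness would give $\nabla^2\fh_{\delta_i}(x_i^*)\succeq\sigma I$. By Lemmas~\ref{lem:rmt}(c) and~\ref{lem:unif}, this improves the bound by $\sigma$ whenever $\delta_i^2<t_c$. Apply Lemma~\ref{lem:heat} to $f/L$ at $x_i^*$ with $t=-\tau$, and sum as in the proof of Theorem~\ref{thm:upper}. For large $\delta_0$ and $M$ this gives $\min f\le E_*-\sigma t_c/4$, contradicting Theorem~\ref{thm:global}.
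\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix a Gaussian landscape and $\eps>0$. There is $c_\eps>0$ such that any randomized algorithm making at most $c_\eps d$ adaptive queries to $(f,\nabla f,\nabla^2f)$ returns a point with $f(\bar x)\ge E_*-\eps$ w.h.p. The algorithm may know $A$ and $\nu$, and its computation is unrestricted.
\end{theorem}

\subsection{Analysis}

We first treat a polynomial field on one sphere.

\begin{lemma}\label{lem:poly}
Fix a polynomial mixture $\xi$ and $Q,\eps>0$, and let $\Phi(x)=H_\xi(x)-\frac12x^\top Ax$. There is $c>0$ such that the following holds for large $d$. Suppose that an algorithm makes at most $cd$ queries, each returning the second-order Taylor polynomials of all the $H_p$ at a point, and outputs $x$ with $\|x\|^2=Q$. Then with probability at least $1-e^{-cd}$,
\[
\Phi(x)\le\frac12\Big[\xi'(0)\,\alpha'(\xi''(0))+\int_0^Q\alpha(\xi''(q))\,dq\Big]+\eps .
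\]
\end{lemma}
\begin{proof}
Fix a small $\eta>0$. Constants may depend on $\xi$ and $Q$, and a subscript marks dependence on $\eta$. Condition on the algorithm's random seed, and count its output as the last of $n$ queries. Build orthonormal vectors $e_1,\dots,e_n$ successively, so that $S_j=\mathrm{span}(e_1,\dots,e_j)$ contains the first $j$ queries.

\emph{Conditioning.} Let $\mathcal F_j$ record $e_1,\dots,e_j$ and the second-order Taylor polynomials of all the $H_p$ at all points of $S_j$. Then $e_{j+1}$ is $\mathcal F_j$-measurable. In coordinates adapted to $S_j$, this information consists of the coefficients of the monomials of degree at most two in the variables of $S_j^\perp$. Given $\mathcal F_j$, the other coefficients keep their original independent Gaussian law. This follows by induction. The unrevealed part is invariant in law under rotations of $S_j^\perp$, so we may make $e_{j+1}$ the next coordinate. Then $\mathcal F_{j+1}$ reveals a fixed subset of the remaining coefficients.

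Fix a deterministic $z\in\R^n$ with $\|z\|^2=Q$. Put $x_j=\sum_{i\le j}z_ie_i$ and $q_j=\sum_{i\le j}z_i^2$. Let $P_j(y)$, for $y\in S_j^\perp$, be the second-order Taylor polynomial of $\Phi(x_j+y)$. Given $\mathcal F_j$, the remainder $\Phi(x_j+y)-P_j(y)$ is centered Gaussian with covariance $d^{-1}\sum_{k\ge3}\xi^{(k)}(q_j)(y^\top y')^k/k!$. Expanding it at $z_{j+1}e_{j+1}$ gives
\[
P_{j+1}(y)=P_j(z_{j+1}e_{j+1}+y)+N^j(y),\qquad y\in S_{j+1}^\perp .
\]
By Taylor's formula with integral remainder, $N^j$ is conditionally a centered Gaussian quadratic polynomial with covariance
\begin{equation}\label{eq:cov}
\frac1{2d}\int_{q_j}^{q_{j+1}}\xi'''(u)\,(q_{j+1}-u+y^\top y')^2\,du .
\end{equation}

\emph{Continuous time.} Consider a process $(N_u^j)_{q_j\le u\le q_{j+1}}$ of quadratic polynomials on $\R^d$. It starts at zero and has independent Gaussian increments, with the covariance rate in \eqref{eq:cov}. Using extra randomness, sample it conditionally on its final restriction to $S_{j+1}^\perp$ being $N^j$. The process is then independent of $\mathcal F_j$ and of the earlier processes. Let $W_u$ be $\nabla^2H_\xi(0)$ plus the Hessians of these processes accumulated up to time $u$. This is a time-changed matrix Brownian motion with $W_u\sim\mathrm{GOE}(\xi''(u))$. Its law does not depend on $z$ or $n$.

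Put $\lambda(u)=\alpha(\xi''(u))+\eta$ and $\Gamma_u=\lambda(u)I+A-W_u$. With probability at least $1-e^{-c_\eta d}$, for all $u\in[0,Q]$,
\begin{equation}\label{eq:good}
\Gamma_u\succeq\tfrac\eta2I,\qquad\tr\Gamma_u^{-1}+\tfrac2\eta\le d\,\alpha'(\xi''(u)).
\end{equation}
To see this, fix $u$ and let $s=\xi''(u)$. Since $b'\le1$ in Lemma~\ref{lem:rmt}, we have $\lambda(u)=b(m)$ for some $m\ge m(s)+\eta$. By that lemma, $\Gamma_u\succeq\frac34\eta I$ and $\tr\Gamma_u^{-1}/d$ is close to $G(m)\le\alpha'(s)-c\eta$, except with exponentially small probability. Apply this on a fine grid that does not depend on $d$. Between grid points, L\'evy's maximal inequality and the tail bound for the norm of a GOE matrix control the change in $W_u$.

\emph{A potential.} For $u\in[q_j,q_{j+1}]$ define
\[
\Psi_u^j=\max_{y\in S_{j+1}^\perp}\Big\{P_j(z_{j+1}e_{j+1}+y)+N_u^j(y)-\tfrac12\lambda(u)\|y\|^2\Big\}.
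\]
Also let $\Psi_j=\max_{y\in S_j^\perp}\{P_j(y)-\frac12\lambda(q_j)\|y\|^2\}$. By orthogonality,
\begin{equation}\label{eq:jump}
\Psi_{q_j}^j\le\Psi_j+\tfrac12\lambda(q_j)(q_{j+1}-q_j),\qquad\Psi_{q_{j+1}}^j=\Psi_{j+1},\qquad\Phi(x_n)\le\Psi_n .
\end{equation}
The quadratic in $\Psi_u^j$ has Hessian equal to minus the compression of $\Gamma_u$ to $S_{j+1}^\perp$. Let $\mathsf R_u$ be the inverse of this compression, and let $y_u$ be the maximizer. Under \eqref{eq:good}, interlacing gives $\tr\mathsf R_u+\|\mathsf R_u\|\le d\,\alpha'(\xi''(u))$.

Except with exponentially small probability, $\nabla\Phi$ and $\nabla^2\Phi$ on $\B_{\sqrt Q}$, and all the vectors $\nabla N_u^j(0)$, have norm at most $C$. Together with \eqref{eq:good}, this gives $\|y_u\|\le C/\eta$. Stop the process when this bound or \eqref{eq:good} first fails.

By \eqref{eq:cov}, the gradient $\nabla N_u^j(y)$ has covariance rate $d^{-1}\xi'''(u)[(q_{j+1}-u+\|y\|^2)I+yy^\top]$. So by It\^o's formula, before stopping, $\Psi_u^j$ has martingale part $\int dN_u^j(y_u)$ and drift
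\[
\frac{\xi'''(u)}{2d}\Big[(q_{j+1}-u+\|y_u\|^2)\tr\mathsf R_u+y_u^\top\mathsf R_uy_u\Big]-\frac{\lambda'(u)}2\|y_u\|^2\le\frac{\lambda'(u)}2(q_{j+1}-u).
\]
The inequality uses $\lambda'=\alpha'(\xi'')\xi'''$. The integral of this bound and the jump in \eqref{eq:jump} add up to $\frac12\int_{q_j}^{q_{j+1}}\lambda(u)\,du$.

The total quadratic variation over all intervals is at most $C_\eta/d$. Hence the stopped martingale parts sum to at most $\eta$, except with probability $e^{-c_\eta d}$. Finally, $\Psi_0=\frac12g^\top\Gamma_0^{-1}g$, where $g\sim N(0,\xi'(0)I/d)$ is independent of $\Gamma_0$. So $\Psi_0\le\frac12\xi'(0)\alpha'(\xi''(0))+\eta$, again with exponentially small exception. Altogether,
\[
\Phi(x_n)\le\frac12\xi'(0)\alpha'(\xi''(0))+\frac12\int_0^Q\lambda(u)\,du+2\eta
\]
with probability at least $1-e^{-c_\eta d}$, where $c_\eta$ does not depend on $z$ or on $n<d$.

\emph{Union bound.} The output equals $\sum_iz_ie_i$ for some $z$ with $\|z\|^2=Q$. An $\eta$-net of such $z$ has at most $(C/\eta)^n$ points, which is at most $e^{c_\eta d/2}$ when $n/d$ is small. Take a union bound over the net, use the Lipschitz bound on $\Phi$, and choose $\eta$ small.
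\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:R}, outputs outside $\B_R$ have $f>0>E_*$. Outputs inside can be rescaled to one of finitely many spheres at a cost of $\eps/2$. So it suffices to treat algorithms whose output satisfies $\|x\|^2=Q$, for a fixed $Q>0$.

Expanding $e^{\lambda x^\top y}$ in the covariance writes $-V$ as a sum of independent fields. One is radial. The others are $d^{-1/2}\langle\mathbf G_p(\|x\|^2),x^{\otimes p}\rangle$ for $p\ge1$, where the entries of $\mathbf G_p(\cdot)$ are independent scalar Gaussian processes with covariance $\frac1{p!}\int\lambda^pe^{-\lambda(r+r')/2}d\nu$. Regress each entry on its value at $r=Q$. For any $P\ge2$ this gives
\[
-V(x)=\sum_{p\le P}c_p(\|x\|^2)H_p(x)+U(x).
\]
Here the $H_p$ are the components of $H_{\xi_Q}$, the $c_p$ are smooth and deterministic with $c_p(Q)=1$, and $U$ is independent of $H_1,\dots,H_P$.

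Treat $U$ as part of the algorithm's seed. Each query to $f$ is then simulated by one query of the kind in Lemma~\ref{lem:poly}, for the truncated mixture. Truncation preserves $\xi_Q'(0)$ and $\xi_Q''(0)$ and decreases $\xi_Q''$ on $[0,Q]$. So the threshold in that lemma is at most $T_Q$, which is at most $-E_*$ by \eqref{eq:TQ}.

On the sphere, $U$ equals $\sum_{p>P}H_p$ plus a constant of order $d^{-1/2}$. By \eqref{eq:crude} and concentration, its maximum is w.h.p.\ as small as we wish when $P$ is large.
\end{proof}

\section{Discussion}

Graduated optimization does not need a convex basin to follow. What it gains at each scale is controlled by the sharpness of the flattest stable point. On Gaussian landscapes this gain is the most that any method with $o(d)$ first- or second-order queries can obtain, and it adds up to the global minimum exactly when $\varphi$ is concave. Several questions remain.

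\begin{itemize}
\item Our polynomials in $1/\eps$ have large degree, and we have not tried to reduce it. What is the true rate of graduated descent, and which smoothing schedule attains it?
\item Theorem~\ref{thm:det} does not use randomness of the objective. Can its sharpness bounds be established for the empirical risk of a neural network, or for the pixelwise data terms used in vision?
\item When the field itself is anisotropic, is some anisotropic smoothing schedule still optimal?
\end{itemize}

\end{document}
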